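# Basis pursuit with Paley-type equiangular tight frames: the exact square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Paley matrix of a prime $p\equiv 3 \bmod 4$ has purely imaginary inner products. Arian and Yılmaz used this fact to improve the Gershgorin bound, and deduced that basis pursuit recovers all $k$-sparse vectors when $k<0.555\sqrt p$. Their argument applies to every $\frac n2\times n$ equiangular tight frame with purely imaginary inner products, with $n-1$ in place of $p$. In this paper, we determine how far the guarantee can be improved for this class of frames. Let $d=0.739085\ldots$ be the solution of $\cos d=d$. For infinitely many $n$, we construct a frame in the class for which basis pursuit fails on a complex vector with $(d+o(1))\sqrt n$ nonzero entries. This is optimal, since every frame in the class allows recovery when $k<d\sqrt{n-1}$. The main tool is a transfer theorem: after a rescaling, the null vectors of any matrix with unit norm columns and purely imaginary inner products can be approximated in $\ell_1$ by null vectors of a frame in the class. The frames come from a construction of skew Hadamard matrices, and we prove no failure result for the Paley matrix itself.

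*Index Terms*: compressed sensing, basis pursuit, equiangular tight frames, skew Hadamard matrices, null space property, square-root barrier.

&nbsp;

Let $\Phi$ be a matrix with unit norm columns and coherence $\mu$. Basis pursuit (BP) estimates a signal by minimizing the $\ell_1$ norm among all vectors with the same measurements. It recovers every $k$-sparse signal when $k<\frac12(1+1/\mu)$ [8]. This bound is sharp even for equiangular tight frames, as the Steiner frames show [12]. For a union of two orthonormal bases, the constant $\frac12$ improves to $\sqrt2-\frac12$ [9], and Feuer and Nemirovski [11] showed that it improves no further.

Arian and Yılmaz [1] found another structure that helps. For the Paley matrix with $p\equiv3\bmod 4$, they proved that the RIP constants satisfy $\delta_k\le\frac2\pi k\mu$, where $\mu=1/\sqrt p$. The criterion $\delta_{2k}<1/\sqrt2$ then gives recovery when
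$$k\mu<\frac{\pi}{4\sqrt2}=0.555\ldots$$
Using the criterion of Cai and Zhang [4] at order $3k/2$ raises the constant, asymptotically, to $\pi/(3\sqrt3)=0.604\ldots$. The only properties of the Paley matrix used here are its coherence and the fact that its inner products are imaginary. The Paley frame is also equiangular and tight, so it is natural to ask what all of these properties together can give.

We show that the answer is exactly $k\mu<d$, asymptotically. The difficult half is the counterexample. Large RIP constants do not make BP fail. An almost singular set of $O(\sqrt n)$ columns gives a vector that is close to the null space in $\ell_2$, but the correction may be spread over all $n$ coordinates and dominate the $\ell_1$ norm. We therefore need a $\pm1$ matrix with exactly orthogonal rows and an eigenvector whose $\ell_1$ profile is prescribed.

The closest work on these matrices that we know of is by Momihara and Suda [15], who bound the size of their transitive subtournaments from above. For the Paley matrix itself, conjectures on character sums imply recovery beyond the square-root barrier [3, 17], and Cochrane [5] has recently passed the barrier for Paley cliques. Our examples show that a proof of recovery beyond $(d+o(1))\sqrt p$ must use more than the frame properties listed above.

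Several ingredients come from earlier work. The recovery guarantee is a short consequence of Tropp's exact recovery argument [18] and a majorization argument of Fang and Huang [10]. We include it to certify that the examples are optimal. Building Hadamard matrices from complementary families and anticommuting blocks goes back to Seberry [19] and Craigen [6], and it was recently carried out for skew Hadamard matrices in [20]. The rank-one blocks in Section III follow Kharaghani [14]. What we add is control of the null space.

## I. Skew conference frames for compressed sensing

All signals are complex. We write $\mathbf 1$ and $J$ for all-ones vectors and matrices, and *skew* means real and skew-symmetric.

**Definition 1.** A matrix $\Phi$ is of *imaginary type* if $\Phi^*\Phi=I+iA$ with $A$ skew. A *skew conference matrix* is a skew matrix $C$ of order $n$ with off-diagonal entries $\pm1$ and $CC^{\mathsf T}=(n-1)I$. A *skew conference frame* is an $\frac n2\times n$ matrix $\Phi$ with
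$$\Phi^*\Phi=I+\frac{i}{\sqrt{n-1}}\,C .$$

The right-hand side has eigenvalues $0$ and $2$, each with multiplicity $n/2$, so every $C$ gives a frame. These are exactly the $\frac n2\times n$ equiangular tight frames of imaginary type. The Paley matrix of [1] is one of them, with $n=p+1$ and one column deleted [2, 16].

For any matrix of imaginary type, $\|A\|\le1$, the coherence is $\max|A_{jl}|$, and $\ker\Phi=\{z:Az=iz\}$. We measure the performance of BP by the *null space constant*
$$\gamma_k(\Phi)=\sup\left\{\frac{\|v_T\|_1}{\|v_{T^c}\|_1}:\ 0\ne v\in\ker\Phi,\ |T|\le k\right\}.$$
If $\gamma_k<1$, then BP recovers every $k$-sparse signal. If $\gamma_k>1$, then some $k$-sparse signal is not a minimizer [13, Chapter 4].

**Theorem 1.** *There is a sequence of skew conference frames $\Phi_n$, with $n$ running through an infinite set of powers of two, such that*
$$\lim_{n\to\infty}\gamma_{\lfloor x\sqrt n\rfloor}(\Phi_n)=\frac{x}{\cos x}\qquad\text{for every }0<x<\frac\pi2 .$$
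*In particular, BP with $\Phi_n$ fails on a signal with $(d+o(1))\sqrt n$ nonzero entries.*

*Conversely, every skew conference frame with $n$ columns satisfies $\gamma_k\le x/\cos x$ whenever $x=k/\sqrt{n-1}<\pi/2$. Hence it recovers all $k$-sparse signals when $k<d\sqrt{n-1}$.*

We derive Theorem 1 from the following result, which places no assumption of tightness or equiangularity on $\Psi$.

**Theorem 2 (transfer).** *Let $\Psi$ be of imaginary type, with $N$ columns and coherence at most $\mu$, where $\mu>0$. Let $\varepsilon>0$. For some arbitrarily large powers of two $n$, there are a skew conference frame $\Phi$ with $n$ columns and disjoint sets of columns $B_1,\dots,B_N$, of a common size*
$$1\le b\le(1+\varepsilon)\mu\sqrt n,$$
*with the following property. For every $z\in\ker\Psi$, the vector $v=\sum_jz_j\mathbf 1_{B_j}$ satisfies $\|\tilde v-v\|_1\le\varepsilon\|v\|_1$ for some $\tilde v\in\ker\Phi$.*

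Thus $k$ columns of $\Psi$ become $kb$ columns of $\Phi$, and the product of sparsity and coherence grows by at most a factor close to one.

**Remark 1.** The failure of BP persists in the $\frac{p+1}2\times p$ format of [1], with $p=n-1$ not necessarily prime. Given a null vector $\tilde v$, choose $j$ with $|\tilde v_j|\le\|\tilde v\|_1/n$, and subtract the null vector $\tilde v_j(I-iC/\sqrt p)e_j$. This clears coordinate $j$ at a relative $\ell_1$ cost of at most $(1+\sqrt p)/n$. After deleting column $j$ and changing signs of columns, the Gramian is $I+iQ/\sqrt p$ with $Q\mathbf 1=0$ and $QQ^{\mathsf T}=pI-J$, as for the Paley matrix.

## II. Bounding null space constants using skew-adjacency matrices

In this section we drop tightness and equiangularity. Fix $\mu>0$, and put
$$\psi=\arctan\mu,\qquad g(k)=\frac{k\sin\psi}{\cos k\psi}.$$

**Proposition 1.**

(a) *If $\Phi$ is of imaginary type with coherence at most $\mu$, and $k\psi<\pi/2$, then $\gamma_k(\Phi)\le g(k)$.*

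(b) *There is a matrix $\Psi_\mu$ of imaginary type with coherence at most $\mu$ such that $\gamma_k(\Psi_\mu)\ge g(k-1)$ for every $k\ge2$ with $k\psi<\pi/2$.*

Let $Z_k$ be the matrix of order $k$ with entries $\operatorname{sgn}(l-j)$. Its norm is $\cot(\pi/2k)$, and this is the largest norm of a skew matrix of order $k$ with entries in $[-1,1]$ (by [7] and convexity). We first prove two lemmas. The first is the comparison argument of [10, Section 3], in the form that we need.

**Lemma 1.** *Let $S$ be skew of order $k$ with entries in $[-1,1]$, and let $a\in[-1,1]^k$. Then $\|S^ma\|_2\le\|Z_k^m\mathbf 1\|_2$ for all $m\ge0$.*

*Proof.* Let $y,y'\in\{0,\pm1\}^k$ have supports of sizes $r$ and $s$ that share $h$ elements. Consider
$$y^{\mathsf T}Sy'=\sum_{j<l}S_{jl}(y_jy'_l-y_ly'_j).$$
Pairs inside the common support contribute at most $2\lfloor h^2/4\rfloor$, and the other pairs contribute at most $rs-h^2$. Since $h\ge(r+s-k)_+$,
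$$y^{\mathsf T}Sy'\le rs-\left\lceil\tfrac12(r+s-k)_+^2\right\rceil=\sum_{j\le r,\ l\le s}B_{jl}.\tag{1}$$
Here $B_{jl}$ equals $1$, $0$ or $(-1)^{j+l-k}$ according as $j+l$ is less than, equal to or greater than $k+1$.

Write $y^\downarrow$ for the nonincreasing rearrangement of $|y|$. Decomposing into level sets, we obtain $y^{\mathsf T}Sy'\le(y^\downarrow)^{\mathsf T}B\,y'^{\downarrow}$ for all real $y,y'$. The increments in $r$ of the bound in (1) are nonnegative and nonincreasing. Hence the symmetric matrix $B$ preserves the cone of nonnegative nonincreasing vectors.

Induction on $m$ now gives $y^{\mathsf T}S^ma\le(y^\downarrow)^{\mathsf T}B^m\mathbf 1$ for all $y$. Indeed, the inductive step applies the hypothesis to a signed rearrangement of $By^\downarrow$. Taking $y=S^ma$ gives $\|S^ma\|_2\le\|B^m\mathbf 1\|_2$.

Finally, list the rows of $Z_k$ in the order $1,k,2,k-1,\dots$ with alternating signs, and list its columns in the reverse of that order. The result is $B$. So $B=Q^{\mathsf T}Z_kP$ for a permutation matrix $P$ and a signed permutation matrix $Q$. Then $Z_kP=QB$, and transposition gives $Z_kQ=-PB$. Since $P\mathbf 1=\mathbf 1$, we get $\|Z_k^m\mathbf 1\|_2=\|B^m\mathbf 1\|_2$. ∎

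**Lemma 2.** *Let $0<k\theta<\pi/2$ and $\tau=\tan\theta$. The solution of $(I+i\tau Z_k)\zeta=\tau\mathbf 1$ is*
$$\zeta_j=\frac{\sin\theta}{\cos k\theta}\,e^{i(2j-k-1)\theta},\qquad\text{and}\qquad\sum_j\zeta_j=\tan k\theta .$$

*Proof.* Subtracting consecutive equations gives $\zeta_{j+1}=e^{2i\theta}\zeta_j$. The first equation then determines the constant. ∎

*Proof of Proposition 1.* (a) Let $v\in\ker\Phi$. Since $g$ is increasing, we may assume $|T|=k$. The rows of $\Phi^*\Phi v=0$ indexed by $T$ read
$$(I+i\mu S)v_T=-i\mu\sum_{l\notin T}v_la_l,$$
where $S$ and the vectors $a_l$ are as in Lemma 1, and $\mu\|S\|<1$. For real $a$, the odd powers of $S$ drop out of the Neumann series, so
$$\|(I+i\mu S)^{-1}a\|_2^2=a^{\mathsf T}(I+i\mu S)^{-2}a=\sum_{m\ge0}(2m+1)\mu^{2m}\|S^ma\|_2^2 .$$
By Lemma 1, this is largest when $S=Z_k$ and $a=\mathbf 1$. Lemma 2 and the Cauchy–Schwarz inequality give $\|\mu(I+i\mu S)^{-1}a_l\|_1\le g(k)$, which proves (a).

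(b) On the interval $[(k-1)\psi/k,\ \psi]$, the positive function $\theta\mapsto\cot\theta\cot k\theta$ decreases by at least
$$\cot\psi\,\big(\cot(k-1)\psi-\cot k\psi\big)=\frac{\cos\psi}{\sin(k-1)\psi\,\sin k\psi}>1 .$$
It therefore takes a positive integer value $\ell$ at some $\theta$. With $\tau=\tan\theta\le\mu$, consider the matrix of order $k+\ell$
$$\begin{bmatrix}I+i\tau Z_k& i\tau J\\-i\tau J^{\mathsf T}&I_\ell\end{bmatrix}.$$
Its upper left block is positive definite. By Lemma 2, the Schur complement is $I_\ell-\tau\tan(k\theta)J=I_\ell-J/\ell$, which is positive semidefinite. So this matrix is a Gramian.

It annihilates the vector $(-i\zeta,\ \mathbf 1/\ell)$, whose two parts have $\ell_1$ norms $k\sin\theta/\cos k\theta$ and $1$. By concavity of the sine, the first norm is at least $g(k-1)$. Let $\Psi_\mu$ be the direct sum of these examples over $k$. ∎

## III. Splitting a frame into sign matrices

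We now begin the proof of Theorem 2. Pairwise anticommuting skew matrices satisfy $(\sum A_s)^2=\sum A_s^2$. In this section we construct a family for which the sum of squares is correct. In the next section we correct its symmetry and commutation relations.

We regard the support of a symmetric or skew matrix as a graph.

**Definition 2.** Matrices $A_0,\dots,A_m$ of order $n$ with entries $0,\pm1$ form an *admissible family* if the following hold.

1. Their supports partition the off-diagonal positions, and $\sum_sA_sA_s^{\mathsf T}=(n-1)I$.
2. Each of them is skew, or is symmetric with bipartite support.
3. Any two of them either anticommute, or commute and have supports with bipartite union.
4. $A_0$ is skew and anticommutes with all the others.

The *defect* of a vector $v\neq0$ is
$$E(v)=\frac{\|A_0v-i\sqrt n\,v\|_1+\sum_{s\ge1}3^s\|A_sv\|_1}{\sqrt n\,\|v\|_1}.$$

**Proposition 2.** *Let $\Psi,\mu,\varepsilon$ be as in Theorem 2. For some arbitrarily large powers of two $n$, there are an admissible family of order $n$ and disjoint nonempty sets $B_1,\dots,B_N$ of a common size at most $(1+\varepsilon)\mu\sqrt n$, such that*
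$$E\Big(\sum_jz_j\mathbf 1_{B_j}\Big)\le\varepsilon\qquad\text{for all }0\ne z\in\ker\Psi .$$

We first prove two lemmas.

**Lemma 3.** *There are powers of two $R$ and $\rho$, and $N$ disjoint subsets of $\{1,\dots,R\}$ of a common size $1\le t\le(1+\varepsilon)\mu\rho$, with the following property. Let $\hat z$ be the vector that equals $z_j$ on the $j$th subset and zero elsewhere. For every $0<\kappa<1$, there is a skew matrix $O$ of order $R$, with dyadic rational entries in $[-1,1]$, such that*
$$O^2=-\lambda I,\qquad\rho^2-\kappa<\lambda<\rho^2,\qquad\|O\hat z-i\rho\hat z\|_1\le\kappa\|\hat z\|_1\quad(z\in\ker\Psi).$$

*Proof.* Write $\Psi^*\Psi=I+iA$. Take $\rho$ so large that $t=\lfloor\mu\rho\rfloor+1\le(1+\varepsilon)\mu\rho$. Put
$$M=A\otimes J_t/t,\qquad D=(I+M^2)^{1/2}.$$
The entries of $\rho M$ have modulus less than $1$, and $\|D\|\le1$. For $z\in\ker\Psi$, the vector $z\otimes\mathbf 1$ is an eigenvector of $M$ with eigenvalue $i$, so it is annihilated by $D$.

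Let $H$ be a Hadamard matrix of order $4\rho^2$, and set
$$O_0=\begin{bmatrix}\rho M\otimes I&\frac12D\otimes H\\-\frac12D\otimes H^{\mathsf T}&-\rho M\otimes I\end{bmatrix}.$$
This matrix is skew, its entries have modulus less than $1$, and $O_0^2=-\rho^2I$. The vector $\hat z=(z\otimes\mathbf 1\otimes e_1,\,0)$ satisfies $O_0\hat z=i\rho\hat z$. Add direct summands $\frac12\left[\begin{smallmatrix}0&H\\-H^{\mathsf T}&0\end{smallmatrix}\right]$ until the order is a power of two, $R$.

Now $O_0/\rho$ is orthogonally similar to a direct sum of copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and rational orthogonal matrices are dense in the orthogonal group. So $O_0/\rho$ is a limit of skew orthogonal matrices $O_1/s$, where $O_1$ is integral and $s$ is a positive integer. Take a close approximation, and let $O$ be $O_1$ times a dyadic rational slightly smaller than $\rho/s$. ∎

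Note that $R$ and $\rho$ do not depend on $\kappa$. We index the rows of $O$ by an elementary abelian $2$-group $V$ of order $R$.

For an elementary abelian $2$-group $G$ and a function $f$ on $G$, let $[f]$ be the matrix $(f(x+y))_{x,y\in G}$. These matrices are symmetric and commute. Let $P_g$ denote translation by $g$. For $e\subseteq V$, let $\Pi_e$ be the diagonal projection onto $e$.

The next lemma replaces the entries of $O$ by sign matrices and then cancels the resulting errors exactly.

**Lemma 4.** *Fix $O$ as in Lemma 3. Let $u$ be a sufficiently large power of two, let $G$ be elementary abelian of order $u$, and put $w=\rho^2u^2-1$. There are pairwise commuting matrices $X,Y_1,Y_2,\dots$ indexed by $V\times G$ with the following properties.*

(a) *$X$ is skew. Its diagonal blocks are zero, and its other blocks have the form $[f]$ with $f$ taking values $\pm1$. Also, $X(y\otimes\mathbf 1)=u\,Oy\otimes\mathbf 1$ for all $y$.*

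(b) *Each $Y_s$ has the form $\Pi_{e_s}\otimes[f_s]$, where $e_s\ne\emptyset$ and $f_s$ takes values $0,\pm1$. Apart from a number of exceptions independent of $u$, each has the form $I\otimes(I-P_g)$ with $g\ne0$.*

(c) *$XX^{\mathsf T}+\sum_sY_s^2=wI$.*

(d) *$Y_s(y\otimes\mathbf 1)=d_s\,y\otimes\mathbf 1$ for all $y$, where $0\le d_s\le\sqrt\kappa\,u$ for $s\le4$ and $d_s=0$ for $s>4$.*

*Proof.* Fix a dyadic rational $\eta$ with $0<\eta\le\lambda/R$, and a large power of two $q$. Order $V$ arbitrarily. For each pair $e=\{j,l\}$ with $j<l$, put $o_e=O_{jl}$. We choose a $\pm1$ function $\phi_e$ on the elementary abelian group of order $q$, with mean exactly $o_e$, such that
$$a_e(y):=\frac1q\sum_x\phi_e(x)\phi_e(x+y)\ge o_e^2-\eta\qquad(y\ne0).\tag{2}$$

To find it, take independent signs with mean $o_e$. For $y\neq 0$, the number $a_e(y)$ is an average of $q/2$ independent signs with mean $o_e^2$. By Hoeffding's inequality and a union bound, for large $q$ there is a choice in which all these averages are within $\eta/2$ of $o_e^2$ and the mean is within $\eta/4$ of $o_e$. Since $o_e$ is dyadic, changing at most $\eta q/8$ signs makes the mean exact. This changes each $a_e(y)$ by at most $\eta/2$.

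Write $G=G_0\times\prod_{0\ne h\in V}G_h$, where $|G_h|=q$ for $h\ne0$. We call $h=j+l$ the *colour* of $e=\{j,l\}$, so the pairs of each colour form a perfect matching. Regard $\phi_e$ as a function of the coordinate $g_h$ of $g\in G$, and put
$$X_{jl}=[\phi_e]=-X_{lj}\qquad(j<l).$$
This gives (a).

If $f$ and $f'$ depend on different coordinates, then $[f][f']=u\,(\mathbb Ef)(\mathbb Ef')J$. The block of $XX^{\mathsf T}$ in position $(j,j')$, for $j\ne j'$, is therefore $u(OO^{\mathsf T})_{jj'}J=0$. The block in position $(j,j)$ is $\sum_{e\ni j}u[a_e]$.

We first make these diagonal blocks equal. For $e$ of colour $h$ and $0\ne y\in G_h$, let
$$f_{h,y}(g)=1_{\{g_h=0\}}-1_{\{g_h=y\}}.$$
Include among the $Y_s$ exactly $\frac q2(a_e(y)-o_e^2+\eta)$ copies of $\Pi_e\otimes[f_{h,y}]$. This number is nonnegative by (2). It is an integer for large $q$, because $qa_e(y)$ is even and $o_e,\eta$ are dyadic.

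These matrices commute with $X$. Indeed, $[f_{h,y}]$ has zero row sums and annihilates the blocks of every colour other than $h$, while $\Pi_e$ is constant on each pair of colour $h$.

We have $[f_{h,y}]^2=(2u/q)[f_{h,y}]$. So adding the squares of these copies changes the function $ua_e$ into one that equals $u(o_e^2-\eta)$ wherever $g_h\neq0$ and still has mean $uo_e^2$. That function is $u(o_e^2-\eta+\eta q1_{\{g_h=0\}})$. Since $\sum_{e\ni j}o_e^2=\lambda$, every diagonal block becomes $[F]$, where
$$F(g)=u\big(\lambda-(R-1)\eta+\eta q\,\#\{h\ne0:g_h=0\}\big).$$
For large $u$, these values are nonnegative even integers.

Next, for large $u$ the number $w-\lambda u^2$ is an integer in $[0,\kappa u^2]$. By Lagrange's theorem it equals $d_1^2+\dots+d_4^2$ for some nonnegative integers $d_s$. Choose sets $D_s\subseteq G$ of size $d_s$, and let $Y_s=I\otimes[1_{D_s}]$ for $s\le4$. Adding their squares replaces $F$ by
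$$F'(g)=F(g)+\sum_{s\le4}|D_s\cap(D_s+g)|.$$
For $g\ne0$, this is again a nonnegative even integer.

Finally, for each $g\ne0$ include $F'(g)/2$ copies of $I\otimes(I-P_g)$. Since $(I-P_g)^2=2I-2P_g$, the total sum of squares is now a scalar matrix. Applying it to $y\otimes\mathbf 1$ shows that the scalar is $\lambda u^2+\sum_sd_s^2=w$. The remaining assertions hold by construction. ∎

*Proof of Proposition 2.* Put $c=4R^2$. Let $G'$ be elementary abelian of order $4R\rho^2u$, and put
$$\Gamma=G\times G',\qquad\Omega=V\times\Gamma,\qquad\text{so that }|\Omega|=c(w+1).$$
Fix a nontrivial character $\xi$ of $G'$, and regard it also as a character of $\Gamma$ and of $\Omega$. Let $\Gamma_\pm=\{\sigma\in\Gamma:\xi(\sigma)=\pm1\}$. Each of these sets has $2R(w+1)$ elements. The *shift* of a position $(x,y)\in\Omega^2$ is $x+y$.

**Step 1: $c$ classes of matrices on $\Omega$.** In each class, the matrices $Z$ will satisfy $\sum ZZ^{\mathsf T}=wI$.

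Class $0$ consists of
$$X'=X\otimes\operatorname{diag}(\xi)\qquad\text{and}\qquad Y'_s=(Y_s\otimes I)P_{\sigma_s}.$$
Here the elements $\sigma_s\in\Gamma_-$ are chosen so that the sets $\sigma_s+\operatorname{supp}f_s\subseteq\Gamma_-$ are disjoint.

Such a choice exists. Taking traces in Lemma 4(c) gives $\sum_s|\operatorname{supp}f_s|\le Rw$. For large $u$, we can place the exceptional $f_s$ in distinct cosets of $G$. We then place the others one at a time. For each $g\ne0$ in $G$, the set $\Gamma_-$ splits into $R(w+1)$ pairs $\{\sigma,\sigma+g\}$, and at most $Rw$ of them are blocked.

The $Y'_s$ are symmetric, commute with each other, and anticommute with $X'$. The matrix $X'$ fills all positions with shift in $(V\setminus\{0\})\times G\times\{0\}$, and there are $(R-1)u$ such shifts. By Lemma 4(c), the $Y'_s$ together have $w_0=w-(R-1)u$ nonzero entries in every row.

Choose $\Sigma\subseteq\Gamma_-$ of size $w_0+Rw$ that contains all shifts used by the $Y_s'$. For each $j\in V$, exactly $Rw$ shifts $\sigma\in\Sigma$ are unused in the rows $\{j\}\times\Gamma$. Distribute the corresponding matrices $\Pi_{\{j\}}\otimes P_\sigma$ among classes $1,\dots,R$, giving $w$ of them to each class for each $j$.

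Reserve a set $\Lambda\subseteq\Gamma_+$ of size $c$ that contains $0$. The number of shifts still untouched is
$$c(w+1)-(R-1)u-(w_0+Rw)-c=(c-R-1)w .$$
Distribute the corresponding translations $P_\sigma$ among classes $R+1,\dots,c-1$, giving $w$ to each class.

The supports of all these matrices partition the positions whose shift is not in $\Lambda$. Each $P_\sigma$ with $\sigma\in\Lambda$ commutes with all of them.

**Step 2: the family.** Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{c-1}$ be the characters of an elementary abelian group $G''$ of order $c$, written as column vectors. The three matrices
$$H=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad H'=\begin{bmatrix}-1&1\\1&1\end{bmatrix},\qquad\epsilon=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$
anticommute in pairs. Hence so do
$$K=H\otimes H,\qquad K'=H'\otimes H,\qquad C_4=\epsilon\otimes H+I\otimes\epsilon,$$
and $C_4$ is a skew conference matrix. Our family has order $n=4c|\Omega|=(2c\rho u)^2$. Its members are

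- $Z\otimes\chi_\alpha\chi_\alpha^{\mathsf T}\otimes K$, for each matrix $Z$ in each class $\alpha$;
- $P_\sigma\otimes P_\beta\otimes K'$, for each $(\sigma,\beta)\in\Lambda\times G''$ other than $(0,0)$;
- $I\otimes I\otimes C_4$.

We let $A_0$ be the member that comes from $X'$.

The supports partition the off-diagonal positions. Since $\sum_\alpha(\chi_\alpha\chi_\alpha^{\mathsf T})^2=c^2I$, we have
$$\sum_sA_sA_s^{\mathsf T}=\big(4c^2w+4(c^2-1)+3\big)I=(n-1)I .$$

Members of different kinds in the list anticommute. Members from different classes have product zero, and $A_0$ anticommutes with the rest of class $0$. Every remaining pair commutes, and the union of its supports is bipartite. For classes $0,\dots,R$, the bipartition is given by $\xi$. For two nonzero translations, of $\Omega$ or of $\Omega\times G''$, it is given by a character that equals $-1$ on both.

The members $A_0$ and $I\otimes I\otimes C_4$ are skew. All others are symmetric, and have bipartite support for the same reasons. So the family is admissible.

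**Step 3: the defect.** Let $\omega_2=e_1\otimes e_1+e_2\otimes e_2$, so that $K\omega_2=2\omega_2$. For $0\neq z\in\ker\Psi$, put
$$v=\hat z\otimes\mathbf 1_G\otimes e_0\otimes\mathbf 1_{G''}\otimes\omega_2,$$
where $e_0$ is the indicator of $0\in G'$. Then $v=\sum_jz_j\mathbf 1_{B_j}$ for disjoint sets $B_j$ of size
$$2ctu=(t/\rho)\sqrt n\le(1+\varepsilon)\mu\sqrt n.$$

The vector $A_0v$ is obtained from $v$ by replacing $\hat z$ with $2cu\,O\hat z$. By Lemma 3,
$$\|A_0v-i\sqrt n\,v\|_1\le\kappa\sqrt n\,\|v\|_1 .$$

The members from classes $\alpha\ne0$ annihilate $v$, and so do those from $Y_s'$ with $s>4$. For $s\le4$, the member from $Y'_s$ multiplies the $\ell_1$ norm of $v$ by $2cd_s\le\sqrt{\kappa n}$. The $c^2$ members of the last two kinds multiply it by at most $4$, which is at most $\sqrt{\kappa n}$ for large $u$.

Number these $c^2+4$ members first. Then
$$E(v)\le\kappa+(c^2+4)\,3^{c^2+4}\sqrt\kappa .$$
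Since $c$ does not depend on $\kappa$, we finish by choosing $\kappa$ small and then $u$ large. ∎

## IV. Completing the construction using Hadamard matrices of order eight

**Proposition 3.** *Suppose that an admissible family of order $n_0$ is given, and let $\omega=\sum_{j=1}^8e_j\otimes e_j\in\mathbb R^{64}$. There are an integer $\nu\ge0$ and a skew conference matrix $C$ of order $n=64^\nu n_0$ such that, for every $v\ne0$, the vector $v'=v\otimes\omega^{\otimes\nu}$ satisfies*
$$\frac{\|Cv'-i\sqrt n\,v'\|_1}{\sqrt n\,\|v'\|_1}\le E(v)+\frac9{\sqrt{n_0}} .$$

We will correct one pair of matrices at a time. The following lemma supplies the blocks.

**Lemma 5.** *There are matrices of order $8$, namely a skew conference matrix $S$, a symmetric Hadamard matrix $L$, and orthogonal matrices $U,Q_0=I,Q_1,Q_2$, with the following properties.*

(a) *$SL=-LS$, and each $Q_a$ commutes with $S$ and $L$.*

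(b) *$Q_1$ and $Q_2$ are skew, and $Q_1Q_2=-Q_2Q_1$.*

(c) *$U^{\mathsf T}SU=S$ and $U^{\mathsf T}LU=-L$.*

(d) *All entries of $LQ_aU$ are $\pm1$, for $a=0,1,2$.*

*Proof.* Index rows and columns by $\infty,0,1,\dots,6$. For $x,y\in\mathbb F_7$, define
$$S_{xy}=\Big(\frac{y-x}7\Big),\qquad S_{\infty y}=1,\qquad S_{x\infty}=-1,\qquad S_{\infty\infty}=0.$$
Let $L_{xy}=1$ if $x+y\in\{1,2,4\}$ and $L_{xy}=-1$ otherwise, and let row and column $\infty$ of $L$ consist of ones. These are Paley's conference and Hadamard matrices.

The product $SL$ has $-1$ in all positions $(\infty,y)$ and $(x,\infty)$, and its $(x,y)$ entry depends only on $x+y$. So it is symmetric, which means that $SL=-LS$.

Let $W$ be the permutation matrix with $W_{x,2x}=1$, where $2\infty=\infty$. It has order $3$ and commutes with $S$ and $L$. Let $Y$ be the following symmetric Hadamard matrix, in which $\pm$ stands for $\pm1$:
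$$Y=\begin{bmatrix}
+&+&-&+&-&-&+&-\\
+&-&-&-&+&+&+&-\\
-&-&+&+&+&-&+&-\\
+&-&+&-&-&-&-&-\\
-&+&+&-&-&+&+&-\\
-&+&-&-&+&-&-&-\\
+&+&+&-&+&-&+&+\\
-&-&-&-&-&-&+&+
\end{bmatrix}.$$
Direct multiplication gives
$$SY=\begin{bmatrix}
-1&-1&1&-5&1&-3&3&-3\\
-1&-3&1&1&3&-1&-5&-3\\
1&1&7&-1&-1&1&-1&1\\
-5&1&-1&-3&-3&1&-3&1\\
1&3&-1&-3&5&3&-1&1\\
-3&-1&1&1&3&-3&1&5\\
3&-5&-1&-3&-1&1&-1&3\\
-3&-3&1&1&1&5&3&-1
\end{bmatrix},$$
$$\frac{LY}4=\begin{bmatrix}
0&0&0&-&0&-&+&-\\
0&0&0&+&0&-&-&-\\
0&0&0&+&0&+&+&-\\
+&-&-&0&-&0&0&0\\
0&0&0&+&0&-&+&+\\
+&+&-&0&+&0&0&0\\
-&+&-&0&-&0&0&0\\
+&+&+&0&-&0&0&0
\end{bmatrix},\qquad
\frac{WYWY}4=\begin{bmatrix}
0&+&-&0&0&+&0&-\\
-&0&0&+&-&0&+&0\\
+&0&0&+&-&0&-&0\\
0&-&-&0&0&+&0&+\\
0&+&+&0&0&+&0&+\\
-&0&0&-&-&0&-&0\\
0&-&+&0&0&+&0&-\\
+&0&0&-&-&0&+&0
\end{bmatrix}.$$
The first product is symmetric, and the other two are skew.

Hence the Hadamard matrices $Y_{(a)}=W^aYW^a$, for $a\in\mathbb Z_3$, anticommute with both $S$ and $L$. Moreover,
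$$Y_{(a+1)}Y_{(a)}^{\mathsf T}=W^a(WYWY)W^{-a}$$
is skew, so $Y_{(a)}Y_{(a')}^{\mathsf T}$ is skew whenever $a\ne a'$.

Put $U=LY/8$ and $Q_a=Y_{(a)}Y/8$. Properties (a) and (c) follow from the anticommutation relations. Property (b) holds because $Q_1$, $Q_2$ and $Q_1Q_2^{\mathsf T}=Y_{(1)}Y_{(2)}^{\mathsf T}/8$ are skew. Finally, $LQ_aU=Q_aY=Y_{(a)}$, which gives (d). ∎

*Proof of Proposition 3.* We describe an operation that multiplies the order $n$ of a family by $64$.

Choose a colouring $\varphi$ of the index set with colours $0$ and $1$. Give each member $A_s$ a label $(a,a')\in\{(0,0),(1,1),(2,0)\}$. A label other than $(0,0)$ is allowed only if every edge in the support of $A_s$ joins different colours. Let $\mathbf U$ be the block diagonal matrix with blocks $U^{\varphi(x)}\otimes U^{\varphi(x)}$. Replace $A_s$ by
$$A_s^+=\mathbf U^{\mathsf T}\,(A_s\otimes LQ_a\otimes LQ_{a'})\,\mathbf U,$$
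and append the new member
$$A_{\rm new}=\mathbf U^{\mathsf T}\big(I\otimes(S\otimes L+I\otimes S)\big)\mathbf U .$$

**Step 1: the entries.** The block of $A_s^+$ in position $(x,y)$ is $(A_s)_{xy}$ times a tensor product of two matrices of the form $U^{-\varphi(x)}LQ_aU^{\varphi(y)}$. Suppose that $(A_s)_{xy}\ne0$. If the colours agree, then the label is $(0,0)$, and these two matrices are $\pm L$. If the colours differ, then each of them is some $LQ_aU$, up to sign and transposition. By Lemma 5, the block has entries $\pm1$ in both cases.

The diagonal blocks of $A_{\rm new}$ are $\pm S\otimes L+I\otimes S$, which are skew conference matrices of order $64$. So the supports again partition the off-diagonal positions. The sum of squares is $(64(n-1)+63)I$, as required. A bipartite union of supports remains bipartite.

**Step 2: the relations.** By Lemma 5, $A_{\rm new}$ anticommutes with every $A_s^+$. The label $(2,0)$ turns a symmetric member into a skew one and conversely, while the other labels preserve the type. Commutation and anticommutation are interchanged exactly for pairs with labels $(1,1)$ and $(2,0)$.

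For each pair $1\le s'<s$ that does not anticommute, apply the operation once. Use a bipartition of the union of the two supports, give $A_{s'}$ the label $(1,1)$ and $A_s$ the label $(2,0)$, and give all other members the label $(0,0)$. Afterwards all pairs anticommute.

Any member that is now symmetric has bipartite support, since it either was symmetric at the start or belonged to a corrected pair. For each such member, apply the operation once more, giving it the label $(2,0)$ and all others the label $(0,0)$.

All members are now skew and anticommute in pairs. Their sum $C$ is therefore a skew conference matrix. The original member $A_s$ received the label $(2,0)$ at most $s$ times. The member $A_0$ and the appended members only received the label $(0,0)$.

**Step 3: the vector.** We have $(B\otimes B')\omega=\operatorname{vec}(BB'^{\mathsf T})$ for all matrices $B,B'$ of order $8$. In particular, $\mathbf U(y\otimes\omega)=y\otimes\omega$ for every $y$. For the labels $(0,0)$ and $(1,1)$, it follows that
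$$A_s^+(v\otimes\omega)=8\,(A_sv)\otimes\omega .$$
For the label $(2,0)$, the $x$th block of $A_s^+(v\otimes\omega)$ is $8(A_sv)_x$ times a vectorized orthogonal matrix. The $\ell_1$ norm of such a matrix is at most $8\sqrt8<3\|\omega\|_1$.

The operation multiplies $\sqrt n$ by $8$. Hence the ratio $\|A_sv\|_1/(\sqrt n\|v\|_1)$ grows by a factor of at most $3$ under the label $(2,0)$, and is unchanged under the other labels. The ratio $\|A_0v-i\sqrt nv\|_1/(\sqrt n\|v\|_1)$ is also unchanged.

The member appended in the $j$th operation has $63$ nonzero entries in each column. Its ratio is thus at most $63/(8^j\sqrt{n_0})$, and does not change later. These contributions sum to at most $9/\sqrt{n_0}$. The triangle inequality completes the proof. ∎

## V. The square-root barrier for skew conference frames

*Proof of Theorem 2.* Apply Proposition 2 with a small $\varepsilon'\le\varepsilon$ and a large order $n_0$, and then apply Proposition 3. Each operation multiplies both $\sqrt n$ and the size of the sets $B_j$ by $8$, so the bound on their size is preserved.

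Let $\Phi$ be the frame of the resulting matrix $C$. For $z\in\ker\Psi$ and $v=\sum_jz_j\mathbf 1_{B_j}$, put
$$\tilde v=\frac12\Big(v-\frac{i}{\sqrt{n-1}}\,Cv\Big).$$
Since $C^2=-(n-1)I$, we have $\tilde v\in\ker\Phi$. Also,
$$\|\tilde v-v\|_1=\frac{\|Cv-i\sqrt{n-1}\,v\|_1}{2\sqrt{n-1}}\le\Big(\varepsilon'+\frac9{\sqrt{n_0}}+\frac1{n-1}\Big)\|v\|_1 .$$
This is at most $\varepsilon\|v\|_1$ when $\varepsilon'$ is small and $n_0$ is large. ∎

*Proof of Theorem 1.* The converse statement follows from Proposition 1(a), because $g(k)\le k\mu/\cos k\mu$ when $k\mu<\pi/2$.

For the construction, let $\mu$ tend to zero along a sequence. For each $\mu$, apply Theorem 2 to $\Psi_\mu$ with $\varepsilon=\mu$, choosing the orders $n$ to be increasing.

Fix $x\in(0,\pi/2)$, and put $k=\lfloor x/((1+\mu)\mu)\rfloor$. Then $kb\le x\sqrt n$, and $g(k-1)\to x/\cos x$. By Proposition 1(b), some null vector of $\Psi_\mu$ has a fraction at least
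$$f=\frac{g(k-1)}{1+g(k-1)}$$
of its $\ell_1$ norm on $k$ coordinates. The corresponding null vector of $\Phi_n$ has a fraction at least $(f-\mu)/(1+\mu)$ of its $\ell_1$ norm on $kb$ coordinates. Therefore
$$\liminf_{n\to\infty}\gamma_{\lfloor x\sqrt n\rfloor}(\Phi_n)\ge\frac x{\cos x}.$$
The converse statement gives the matching upper bound. Finally, $x/\cos x>1$ exactly when $x>d$. ∎

A route past the square-root barrier is proposed in [1, Conjecture 1]. It asks that, in each sufficiently large set of $k\le p^{\nu}$ residues, for some fixed $\nu>1/2$, two rows of the matrix of Legendre symbols have inner product less than $\alpha(k-2)$ in modulus, for a fixed $\alpha<1$. For $p\equiv3\bmod4$, this is true for every $\alpha>1/3$, and the proof uses no arithmetic.

**Proposition 4.** *Every skew matrix of order $k\ge3$ with off-diagonal entries $\pm1$ has two distinct rows whose inner product is at most $k/3$ in modulus.*

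*Proof.* Let $c_{jl}$ be the inner products of the rows. We may assume that none of them is zero.

Suppose that the product of the three inner products among some three rows is negative. After changing signs of rows, all three are negative. The sum of the three rows has at least $k-3$ odd entries. Its squared norm gives $3(k-1)-2\sum|c_{jl}|\ge k-3$, where the sum runs over the three pairs. So one of the three moduli is at most $k/3$.

Otherwise, conjugation by a diagonal sign matrix makes every $c_{jl}$ positive. Lemma 1 then gives
$$\sum_{j\ne l}c_{jl}\le\|Z_k\mathbf 1\|_2^2-k(k-1)=\tfrac13k(k-1)(k-2),$$
so some $c_{jl}$ is at most $(k-2)/3$. ∎

**Remark 2.** The frames of Theorem 1 therefore have the conjectured property. So this property cannot break the barrier, even together with tightness and equiangularity.

The conditional proof in [1] also assumes, as the base of an induction, that $\delta_k\le k^{0.7}/\sqrt p$ for two fixed large values of $k$. This assumption fails once $p\ge2^{k-1}$. The Paley tournament then contains a transitive subtournament of order $k$, and $\cot(\pi/2k)>k^{0.7}$ for $k\ge6$.

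## VI. Concluding remarks

For equiangular tight frames of size $\frac n2\times n$ with purely imaginary inner products, the constant $0.555$ in the recovery guarantee of [1] can be raised to $d=0.739085\ldots$ and no further. Theorem 1 also gives the worst-case asymptotic null space constant at every sparsity $x\sqrt n$ with $0<x<\pi/2$. By Theorem 2, tightness and equiangularity do not improve these worst cases at all.

The orders in our construction are very large and form a sparse set of powers of two. We do not know whether such frames exist for all large orders divisible by four. Our null vectors are concentrated on $O(\sqrt n)$ coordinates in the $\ell_1$ sense, but we have not shown that they are exactly sparse at that scale. Finally, the Paley matrix itself is expected to perform far better than our examples [2], and nothing here contradicts that expectation.
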